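\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\O}{\mathcal{O}}
\newcommand{\F}{\mathbb{F}}

\title{\bfseries Nearly Optimal Forward-Checking Encodings\\ for Graph Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A CNF encoding of $k$-coloring is \emph{forward-checking} if, once a vertex receives a color, unit propagation removes that color from its neighbors. The biclique encoding of \citet{sub25} has this property and uses $\O(k n^2/\lg n)$ clauses on $n$-vertex graphs. We show that, for $3\le k\le n$, wide clauses reduce the factor $k$ to $k^{1/2+o(1)}$ with no loss of propagation, and that some graphs need $\Omega(\sqrt{k}\,n^2/\lg^2 n)$ clauses in every forward-checking encoding. More generally, for clauses of width at most $w\geq 3$, the worst-case size of a forward-checking encoding is $(\sqrt k+k/w)\,n^2/\lg n$, up to a factor of $k^{o(1)}\lg n$. For $k=n$, it is thus $n^{5/2\pm o(1)}$ with unrestricted width and $n^{3-o(1)}$ with constant width. The lower bounds are unconditional and allow arbitrary auxiliary variables.
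\end{abstract}

\section{Introduction}

A CNF encoding is usually judged both by its number of clauses and by how much a solver can infer from it through unit propagation \citep{walsh00,gent02}. For several graph problems, \citet{sub25} showed that the first can be improved without hurting the second: covering the edges with bicliques saves a logarithmic factor, and every inference of the direct encoding survives. In this article we ask how much more can be saved on these terms. For graph coloring, the answer is a polynomial factor, and we determine its exponent.

Let $G=(V,E)$ have $n$ vertices, and let the variable $x_{v,c}$ say that vertex $v$ has color $c\in[k]$. The \emph{direct encoding} states that each vertex has at least one color and no two colors, and adds
\begin{equation}\label{eq:direct}
\bigwedge_{\{u,v\}\in E}\ \bigwedge_{c\in[k]}(\overline{x_{u,c}}\lor\overline{x_{v,c}}).
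\end{equation}
These $k|E|$ clauses make $x_{u,c}$ propagate $\overline{x_{v,c}}$ for every neighbor $v$ of $u$, an inference known as \emph{forward checking}. \citet{sub25} re-encodes \eqref{eq:direct} one color at a time and obtains $\O(kn^2/\lg n)$ clauses. The hidden constant was later improved by \citet{psh26}.

Without forward checking, the factor $k$ is easy to avoid: writing the colors in binary, an inequality test costs $\O(\lg k)$ clauses per edge. With forward checking it looks unavoidable, since each edge is responsible for $k$ different inferences. Our first result (Section~\ref{sec:upper}) is that the colors can nevertheless share most of their clauses.

\begin{theorem}[Informal]\label{thm:upper-informal}
For $3\le k\le n$ and $w\ge3$, the $k$-colorings of any $n$-vertex graph have a forward-checking encoding with $k^{o(1)}(\sqrt k+k/w)\,n^2/\lg n$ clauses of width at most $w$.
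\end{theorem}

The encoding in fact reproduces all unit propagation of the direct encoding. To our knowledge, every earlier forward-checking encoding has a worst-case size at least linear in $k$ times $n^2/\lg n$. A variant for sparse graphs has $k^{o(1)}(nk+\sqrt k\,|E|)$ clauses. Our starting point is the superimposed codes of \citet{ks64}. Used as they are, these lead to a factor of about $k^{2/3}$. We reach $k^{1/2+o(1)}$ by computing the code approximately along a tree.

Our second result (Section~\ref{sec:lower}) is that both terms of Theorem~\ref{thm:upper-informal} are necessary.

\begin{theorem}[Informal]\label{thm:lower-informal}
For every large $n$ there is an $n$-vertex graph such that, for all $3\le k\le n$, every forward-checking encoding of its $k$-colorings has $\Omega(\sqrt k\,n^2/\lg^2 n)$ clauses and $\Omega(k\,n^2/\lg^2 n)$ literal occurrences. In width $w$, it thus has $\Omega((\sqrt k+k/w)\,n^2/\lg^2n)$ clauses.
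\end{theorem}

The lower bound of \citet{sub25}, $\Omega(n^2/\lg n)$ for independent sets, counts formulas of constant width, and he asks about general encodings. \citet{kps26} have since shown that wide clauses encode independent sets with only $n^2/2^{\Omega(\sqrt{\lg n})}$ clauses. On the way to Theorem~\ref{thm:lower-informal}, we observe that such savings are incompatible with forward checking (Proposition~\ref{prop:is}), by adapting an argument of \citet{meh79} and \citet{pip80}. The dependence on $k$ needs a further argument. It cannot come from counting graphs, whose number does not depend on $k$, and Theorem~\ref{thm:upper-informal} shows that the colors cannot be treated separately.

\subsection{Notation and preliminaries}

We write $[k]=\{1,\dots,k\}$, $\lg=\log_2$, and $N(v)$ for the neighborhood of $v$. A formula $F$ is a set of clauses, and the \emph{width} of a clause is its number of literals. We denote by $|F|$ the number of clauses and by $\|F\|$ the sum of their widths. A \emph{model} is a satisfying assignment. We often write clauses as implications.

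A literal $\ell$ is \emph{derived} from a literal $\ell_0$ by unit propagation, written $\ell_0\vdash\ell$, if there is a sequence $\ell_0,\dots,\ell_r=\ell$ in which each $\ell_i$ with $i\ge1$ belongs to a clause of $F$ whose other literals have their complements earlier in the sequence. In that case, every model of $F$ that satisfies $\ell_0$ also satisfies $\ell$.

\begin{definition}\label{def:fc}
A formula $F$, possibly with auxiliary variables, \emph{encodes the $k$-colorings} of $G$ if an assignment of the variables $x_{v,c}$ extends to a model of $F$ exactly when it describes a proper coloring $V\to[k]$. The encoding is \emph{forward-checking} if $x_{u,c}\vdash\overline{x_{v,c}}$ for all adjacent $u,v$ and all $c\in[k]$.

Similarly, $F$ \emph{encodes the independent sets} of $G$ if an assignment of variables $x_v$, $v\in V$, extends to a model exactly when it describes an independent set. It is \emph{forward-checking} if $x_u\vdash\overline{x_v}$ for all adjacent $u,v$.
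\end{definition}

One could also let propagation report a conflict instead. This does not affect our lower bounds, in which every starting literal is true in some model. They therefore apply to arc-consistent and to propagation-complete encodings.

\section{Smaller Encodings through Sharing between Colors}\label{sec:upper}

\subsection{Detecting the Colors of a Set}

The basic task is the following. We have a set $P$ of $t$ vertices and variables $y_1,\dots,y_k$. We want $x_{u,c}\vdash y_c$ for every $u\in P$, while $y_c$ may stay false if no vertex of $P$ has color $c$. The clauses $x_{u,c}\to y_c$ achieve this at cost $tk$.

Here is the idea for doing better, ignoring logarithms. Hash the colors into $2t$ buckets, and keep a variable for each bucket saying that some vertex of $P$ has a color in it. As each vertex has only one color, an absent color lands in an empty bucket with probability at least $1/2$. With about $t$ hash functions, every absent color has an empty bucket, however $P$ is colored. One wide clause per color can then say that $y_c$ holds if all the buckets of $c$ are occupied.

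The catch is that each of the $t^2$ buckets receives a clause from each of the $t$ vertices. The cost per vertex is $k/t+t^2$, which is at best $k^{2/3}$. To reach $k/t+t$, we must fill the buckets of one hash function with roughly $t$ clauses in total.

\subsection{The Bucket Refinement Trick}\label{sec:trick}

We will merge the vertices along a tree, using few buckets for small subtrees and refining the buckets on the way up. A fine bucket is declared occupied when several coarse buckets that contain it are all occupied. This may be wrong, but we will see that it rarely is.

Let $q\ge4$ be a power of two, and let $D\ge1$ satisfy $\rho:=2D+1\le q$. Put $t:=q^D$, and fix $\Lambda\subseteq\F_q$ with $|\Lambda|=\rho$. For $\alpha\in\Lambda$ and $j\ge1$, define the surjective linear map
\[
\pi_\alpha:\F_q^{j+1}\to\F_q^{j},\qquad
(\sigma_1,\dots,\sigma_{j+1})\mapsto(\sigma_1,\dots,\sigma_{j-1},\ \sigma_j+\alpha\sigma_{j+1}).
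\]
Note that
\begin{equation}\label{eq:kernel}
\ker\pi_\alpha\cap\ker\pi_\beta=\{0\}\qquad\text{for }\alpha\ne\beta.
\end{equation}
For a word $\omega=\alpha_1\cdots\alpha_r\in\Lambda^r$ with $r\le D$, let $\pi_\omega:=\pi_{\alpha_r}\circ\dots\circ\pi_{\alpha_1}$, which maps $\F_q^{D+1}$ onto $\F_q^{D+1-r}$. The empty word $\varepsilon$ gives the identity.

Let $\varphi:[k]\to\F_q^{D+1}$ be a hash function, and let $P$ be a set of at most $t$ vertices. Place them at distinct leaves of a complete $q$-ary tree of height $D$, and delete the unused leaves. A node $\nu$ at height $i$ gets variables $z_{\nu,\omega,\sigma}$ for $\omega\in\Lambda^{D-i}$ and $\sigma\in\F_q^{i+1}$. Intuitively, $z_{\nu,\omega,\sigma}$ says that some vertex below $\nu$ has a color $c$ with $\pi_\omega(\varphi(c))=\sigma$. For each such variable and each child $\mu$ of $\nu$, we add the clause
\begin{equation}\label{eq:tree}
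\Big(\bigwedge_{\alpha\in\Lambda}z_{\mu,\omega\alpha,\pi_\alpha(\sigma)}\Big)\to z_{\nu,\omega,\sigma}.
\end{equation}
The number of these clauses is at most
\begin{equation}\label{eq:treecount}
\sum_{i=1}^D q^{D-i}\cdot q\cdot\rho^{D-i}\cdot q^{i+1}\le t\,q^2\rho^D.
\end{equation}

A coloring $\chi:P\to[k]$ determines a \emph{canonical assignment}. At a leaf $u$, the variable $z_{u,\omega,\sigma}$ is true exactly when $\pi_\omega(\varphi(\chi(u)))=\sigma$. Going upward, any other variable is true exactly when a clause \eqref{eq:tree} forces it.

\begin{lemma}\label{lem:trick}
Fix $\chi:P\to[k]$ and a color $c\notin\chi(P)$. Let $\varphi$ be random, with independent uniform values on any set of at most $\rho+1$ colors. Then the canonical assignment makes $z_{\mathrm{root},\varepsilon,\varphi(c)}$ true with probability at most $2/q\le1/2$.
\end{lemma}

\begin{proof}
Put $\delta(c'):=\varphi(c')-\varphi(c)$. The values of $\delta$ on any set of at most $\rho$ colors other than $c$ are independent and uniform. Say that a node $\nu$ \emph{hits} a word $\omega$ if some vertex $u$ in its subtree has $\pi_\omega(\delta(\chi(u)))=0$.

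Let $\mu$ have height $i-1$, where $1\le i\le D$, and let $\omega\in\Lambda^{D-i}$. Call $(\mu,\omega)$ an \emph{accident} if $\mu$ hits $\omega\alpha$ for every $\alpha\in\Lambda$ but does not hit $\omega$. By \eqref{eq:kernel}, the $\rho$ hits of an accident come from $\rho$ distinct colors. At most $q^{i-1}$ colors occur below $\mu$, and each $\pi_{\omega\alpha}$ maps onto $\F_q^i$. An accident therefore has probability at most $(q^{i-1})^\rho(q^{-i})^\rho=q^{-\rho}$. The number of pairs $(\mu,\omega)$ is at most
\[
\sum_{i=1}^D q^{D-i+1}\rho^{D-i}\le 2q^{2D-1}\le q^{\rho-1},
\]
so some accident occurs with probability at most $1/q$.

Suppose that there is no accident. We claim that whenever $z_{\nu,\omega,\pi_\omega(\varphi(c))}$ is true, $\nu$ hits $\omega$. At a leaf this is the definition. Otherwise, some child $\mu$ has $z_{\mu,\omega\alpha,\pi_{\omega\alpha}(\varphi(c))}$ true for every $\alpha$. By induction $\mu$ hits every $\omega\alpha$. Hence it hits $\omega$, and so does $\nu$.

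Finally, the root hits $\varepsilon$ with probability at most $t/q^{D+1}=1/q$.
\end{proof}

\subsection{The Encoding}

An \emph{oriented biclique covering} of $G$ is a family $\mathcal B$ of pairs $(S,T)$ of nonempty vertex sets such that the union of the products $S\times T$ is the set of ordered pairs of adjacent vertices. We write
\[
\gamma(k):=2^{5\sqrt{\lg k\,\lg\lg k}}=k^{o(1)}.
\]

\begin{proposition}\label{prop:covering}
Let $k,w\ge3$, and let $\mathcal B$ be an oriented biclique covering of $G$. The $k$-colorings of $G$ have a forward-checking encoding of width at most $w$ with
\[
\O(\gamma(k))\cdot\Big(nk+k\sum_{(S,T)\in\mathcal B}|T|+\big(\sqrt k+k/w\big)\sum_{(S,T)\in\mathcal B}|S|\Big)
\]
clauses. From any set of literals over the variables $x_{v,c}$, unit propagation in this encoding derives every literal that it derives in the direct encoding.
\end{proposition}

\begin{proof}
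We enforce that each vertex has exactly one color by the sequential at-most-one encoding \citep{sinz05}, together with the usual splitting of the at-least-one clause into a chain of ternary clauses. This takes $\O(k)$ clauses per vertex and propagates as the direct encoding does. For each $B=(S,T)\in\mathcal B$ and $c\in[k]$, we create a variable $y_{B,c}$ and add $y_{B,c}\to\overline{x_{v,c}}$ for all $v\in T$. It remains to add clauses such that
\begin{enumerate}
\item[(a)] $x_{u,c}\vdash y_{B,c}$ for all $u\in S$, and
\item[(b)] every coloring extends to an assignment that satisfies these new clauses and makes $y_{B,c}$ true exactly when $c$ occurs in $S$.
\end{enumerate}
Indeed, (a) simulates propagation through the clauses \eqref{eq:direct} in both directions, which also excludes improper colorings. By (b), every proper coloring extends to a model.

Let $g:=\lceil\sqrt{\lg k\lg\lg k}\,\rceil$, $q:=2^g$, and $\tau:=\min\{\sqrt k,\ w/(10\lg k)\}$, so that
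\begin{equation}\label{eq:tau}
k/\tau\le10\lg k\cdot(\sqrt k+k/w).
\end{equation}
If $k$ is below an absolute constant, or if $\tau<q$, we use the clauses $x_{u,c}\to y_{B,c}$. This is within the bound, because in the latter case $k\le qk/\tau$. Otherwise, let $t=q^D$ be the largest power of $q$ not exceeding $\tau$. Then $1\le D\le(\lg k)/(2g)$. As $k$ is large, $\rho=2D+1\le\lg k$, and therefore $\rho^D\le2^{g/2}\le q$.

\emph{Hash functions.} Identify the colors with distinct elements of the field of size $2^{\lceil\lg k\rceil}$. Let $\varphi(c)$ consist of the first $g(D+1)\le\lg k$ bits of the value at $c$ of a uniformly random polynomial of degree at most $\rho$. This $\varphi$ satisfies the hypothesis of Lemma~\ref{lem:trick} and has a Boolean circuit of size $\lg^{\O(1)}k$. Draw
\[
R:=2(t+1)\lceil\lg(k+1)\rceil\le8t\lg k
\]
independent copies $\varphi_1,\dots,\varphi_R$. There are at most $(k+1)^{t+1}$ ways to color some of the $t$ leaves and choose an absent color $c$. By Lemma~\ref{lem:trick} and a union bound, the following holds except with probability $(k+1)^{-(t+1)}$:
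\begin{quote}
$(*)$ for every such choice there is an $r\in[R]$ for which the canonical assignment of the tree for $\varphi_r$ makes $z_{\mathrm{root},\varepsilon,\varphi_r(c)}$ false.
\end{quote}
Fix hash functions satisfying $(*)$.

\emph{Leaves.} Each vertex $u$ gets $\lceil\lg k\rceil$ variables for the bits of its color, and binary clauses by which $x_{u,c}$ sets them. For each $r\in[R]$, $\omega\in\Lambda^D$ and $\sigma\in\F_q$, a circuit of size $\lg^{\O(1)}k$ computes from these bits the canonical value of a leaf variable $z^r_{u,\omega,\sigma}$. We add the usual gate clauses, of width at most $3$, so that unit propagation evaluates the circuit. This costs $\O(k\lg k)+R\rho^Dq\lg^{\O(1)}k=\O(\gamma(k)k)$ clauses per vertex. All trees containing $u$ share these leaf variables.

\emph{Trees.} For each $B=(S,T)$, split $S$ into $\lceil|S|/t\rceil$ groups of at most $t$ vertices. For each group, build one tree per hash function $\varphi_r$, with variables $z^r$ and the clauses \eqref{eq:tree}, and add
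\begin{equation}\label{eq:decode}
\Big(\bigwedge_{r=1}^R z^r_{\mathrm{root},\varepsilon,\varphi_r(c)}\Big)\to y_{B,c}\qquad\text{for every }c\in[k].
\end{equation}
All widths are at most $R+1\le10t\lg k\le w$.

For (a), the literal $x_{u,c}$ derives $z^r_{u,\omega,\pi_\omega(\varphi_r(c))}$ for all $r$ and $\omega$. By induction, \eqref{eq:tree} then derives $z^r_{\nu,\omega,\pi_\omega(\varphi_r(c))}$ for every ancestor $\nu$ of $u$ and every word $\omega$ of the appropriate length. Now \eqref{eq:decode} derives $y_{B,c}$. For (b), evaluate the circuits and use the canonical assignments. If $c$ occurs in $S$, then $y_{B,c}$ satisfies \eqref{eq:decode}. If it does not, then $(*)$ gives a false premise.

By \eqref{eq:treecount} and $t^2\le k$, a group costs at most $k+Rtq^2\rho^D=\O(kq^3\lg k)$ clauses. The pair $(S,T)$ has at most $q|S|/\tau+|T|$ groups. Together with \eqref{eq:tau} and $q^4\lg^2k=\O(\gamma(k))$, this gives the bound.
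\end{proof}

\begin{theorem}[Formal version of Theorem~\ref{thm:upper-informal}]\label{thm:upper}
Let $k,w\ge3$. The $k$-colorings of any $n$-vertex graph $G=(V,E)$ have a forward-checking encoding of width at most $w$ with
\[
\O\big(\gamma(k)\,(nk+(\sqrt k+k/w)|E|)\big)
\]
clauses. If $k\le n$, they also have one with $\O\big(\gamma(k)\,(\sqrt k+k/w)\,n^2/\lg n\big)$ clauses.
\end{theorem}

\begin{proof}
For the first bound, apply Proposition~\ref{prop:covering} to the pairs $(N(v),\{v\})$ with $v$ not isolated. For the second, we use the covering of \citet{lup56}. Split $V$ into $\O(n/\lg n)$ blocks of size at most $\lceil(\lg n)/4\rceil$. For each block $Q$ and each nonempty $T\subseteq Q$, pair $T$ with $S=\{u:N(u)\cap Q=T\}$, unless this set is empty. Then $\sum|S|=\O(n^2/\lg n)$ and $\sum|T|=\O(n^{5/4})$. Since $k\le n$, we have $kn^{5/4}\le\sqrt k\,n^{7/4}$.
\end{proof}

The construction is randomized. It takes time polynomial in $n$ and $k$, and its output is correct with probability at least $1-1/k$. The random choices do not depend on the graph.

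\section{Lower Bounds for Forward-Checking Encodings}\label{sec:lower}

For each starting literal $\ell_0$, fix one sequence that derives, without repetition, all the literals derivable from $\ell_0$. Each literal $\ell\ne\ell_0$ in it is derived by a fixed clause, its \emph{reason}. The complements of the other literals of that clause are the \emph{premises} of $\ell$.

\begin{lemma}\label{lem:path}
If $\ell_0\vdash\ell$ and a model $\theta$ of $F$ falsifies $\ell$, then there is a \emph{false path}: a sequence $\ell_0,\dots,\ell_r=\ell$ of literals derived from $\ell_0$, all false under $\theta$, each a premise of the next.
\end{lemma}

\begin{proof}
If $\ell\ne\ell_0$, then $\theta$ satisfies the reason of $\ell$, so it falsifies a premise. That premise is derived earlier than $\ell$, and we conclude by induction.
\end{proof}

\subsection{Independent Sets}

We start with the case of a single color. The proof carries the lower bound of \citet{meh79} and \citet{pip80} for Boolean sums over to clauses of any width.

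\begin{proposition}\label{prop:is}
Let $s\ge2$, and let $G=(A\cup B,E)$ be a bipartite graph with no $K_{s,s}$ in which every vertex of $B$ has degree at least $s$. Every forward-checking encoding $F$ of the independent sets of $G$ has $|F|\ge|E|/s^2$.
\end{proposition}

\begin{proof}
Consider the derivations from $x_a$ for $a\in A$, and let $S(\ell):=\{a\in A:x_a\vdash\ell\}$. Since singletons are independent, $S(x_a)=\{a\}$. Since $A$ is independent, one model satisfies all the derived literals. A clause is therefore the reason of at most one literal, namely its only literal that is true in this model.

Given an edge $ab$, take a model for the independent set $(A\setminus N(b))\cup\{b\}$ and a false path from $x_a$ to $\overline{x_b}$. Every false literal $\ell$ has $S(\ell)\subseteq N(b)$. Let $\ell$ be the first literal on the path with $|S(\ell)|\ge s$, which exists as $N(b)\subseteq S(\overline{x_b})$. Charge the edge to the reason $C$ of $\ell$.

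The clause $C$ determines $\ell$, and as $G$ has no $K_{s,s}$, this leaves fewer than $s$ choices for $b$. Also, $a\in S(\ell')$ for every premise $\ell'$, and one of these sets has fewer than $s$ elements. Thus $C$ is charged fewer than $s^2$ times.
\end{proof}

\subsection{Colorings}

In a coloring we cannot switch on all the other colors at once, and Section~\ref{sec:upper} exploits precisely this. We will instead color about half of $A$ at random, which makes true every literal that too many vertex--color pairs imply. The other half is kept in reserve, to make true a few literals of our choice.

Call a bipartite graph $(A\cup B,E)$ \emph{$h$-sparse} if any $h$ vertices of $A$ and any $h$ vertices of $B$ span fewer than $\frac34h^2$ edges.

\begin{theorem}\label{thm:lower}
Let $k\ge3$ and $h\ge32\ln(nk)$ be integers. Let $G=(A\cup B,E)$ be an $h$-sparse bipartite graph on $n$ vertices in which every vertex of $B$ has degree at least $h\sqrt k$. Every forward-checking encoding $F$ of the $k$-colorings of $G$ satisfies
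\[
|F|\ge\frac{\sqrt k\,|E|}{5h^2}\qquad\text{and}\qquad\|F\|\ge\frac{(k-1)\,|E|}{h^2}.
\]
\end{theorem}

We fix $G$ and $F$ for the rest of this subsection. We assume $|F|\le k|E|$, as otherwise both bounds hold. Let $K:=[k-1]$. Every map $A\to K$ extends to a proper coloring by giving color $k$ to all of $B$. We consider only the derivations that start from $x_{a,c}$ with $a\in A$ and $c\in K$, and we put
\[
S_c(\ell):=\{a\in A: x_{a,c}\vdash\ell\}\qquad(c\in K).
\]
Forward checking says that $N(b)\subseteq S_c(\overline{x_{b,c}})$. A literal $\ell$ is
\begin{itemize}
\item \emph{$c$-heavy} if $|S_c(\ell)|\ge h$, and \emph{heavy} if it is $c$-heavy for some $c\in K$;
\item \emph{$c$-private} if $|S_c(\ell)|>|S_{c'}(\ell)|$ for all $c'\in K\setminus\{c\}$, and \emph{$c$-shared} otherwise.
\end{itemize}
A literal is $c$-private for at most one $c$. Starting literals are not heavy: the color of $a'\ne a$ does not force the color of $a$, so $S_{c'}(x_{a,c})\subseteq\{a\}$ for all $c'$.

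A wide clause could in principle derive different literals in different derivations. This cannot happen for heavy literals.

\begin{lemma}\label{lem:head}
If a clause $C$ is the reason of a heavy literal $\ell$ in some derivation, then it is never the reason of another literal. We call $\ell$ the \emph{head} of $C$. In particular, there are at most $|F|$ heavy literals.
\end{lemma}

\begin{proof}
If $C$ is the reason of another literal in the derivation from $x_{a,c}$, then $x_{a,c}\vdash\overline{\ell}$. As $\ell$ is heavy, $x_{a',c'}\vdash\ell$ for some $c'\in K$ and some $a'\ne a$. But some model satisfies both $x_{a,c}$ and $x_{a',c'}$, a contradiction. The last claim holds because a heavy literal is not a starting literal, and so has a reason.
\end{proof}

Given $Z\subseteq A$ and $\chi:A\setminus Z\to K$, call a literal $\ell$ \emph{alive} if no $a\in A\setminus Z$ belongs to $S_{\chi(a)}(\ell)$.

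\begin{lemma}\label{lem:background}
For every $b\in B$ and $c\in K$, there are $Z\subseteq A$ and $\chi:A\setminus Z\to K$, with no neighbor of $b$ colored $c$, such that every heavy literal $\ell$ satisfies the following.
\begin{enumerate}
\item[(i)] If $\ell$ is alive, then $|S_c(\ell)\setminus N(b)|\le h/4$.
\item[(ii)] If $\ell$ is alive, then $\sum_{c'\in K\setminus\{c\}}|S_{c'}(\ell)|\le kh$.
\item[(iii)] For each $c'\in K$, if $\ell$ is $c'$-heavy, then $|S_{c'}(\ell)\cap Z|\ge|S_{c'}(\ell)|/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Treat the vertices $a\in A$ independently. With probability $1/2$, put $a$ in $Z$. If $a\notin N(b)$, color it $c$ with probability $1/4$. With the remaining probability, give it a uniformly random color from $K\setminus\{c\}$. Each color of $K\setminus\{c\}$ thus has probability at least $1/(4k)$.

A literal that violates the inequality in (i) is alive with probability at most $(3/4)^{h/4}\le e^{-h/16}$. If it violates the one in (ii), then the probabilities of the independent events ``$a\notin Z$ and $a\in S_{\chi(a)}(\ell)$'' sum to at least $h/4$, so it is alive with probability at most $e^{-h/4}$. By Hoeffding's inequality, (iii) fails for a given $\ell$ and $c'$ with probability at most $e^{-h/8}$. By Lemma~\ref{lem:head} and $|F|\le kn^2/4$, the total probability of failure is at most
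\[
|F|\,(k+1)\,e^{-h/16}<(nk)^2e^{-h/16}\le1.\qedhere
\]
\end{proof}

Fix such $Z$ and $\chi$ for each pair $(b,c)$, and speak accordingly of \emph{$(b,c)$-alive} literals. Extend $\chi$ to $Z$ with any colors from $K\setminus\{c\}$, give color $c$ to $b$, and give color $k$ to the rest of $B$. The result is a proper coloring. We call any model that extends such a coloring a \emph{$(b,c)$-model}. In a $(b,c)$-model, the literal $\overline{x_{b,c}}$ is false, and every false literal is $(b,c)$-alive.

\begin{lemma}\label{lem:few}
A $c$-heavy literal $\ell$ is $(b,c)$-alive for fewer than $h$ vertices $b$.
\end{lemma}

\begin{proof}
Fix $h$ vertices of $S_c(\ell)$. By Lemma~\ref{lem:background}(i), each such $b$ is adjacent to at least $3h/4$ of them. Now use that $G$ is $h$-sparse.
\end{proof}

The next lemma is the price of sharing: a literal that also serves another color can be made true by that color.

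\begin{lemma}\label{lem:force}
Let $b\in B$ and $c\in K$, and let $\mathcal L$ be a set of $c$-heavy, $c$-shared literals with $\sum_{\ell\in\mathcal L}1/|S_c(\ell)|\le1/4$. Then some $(b,c)$-model makes every literal of $\mathcal L$ true.
\end{lemma}

\begin{proof}
List $\mathcal L$ as $\ell_1,\ell_2,\dots$ in nondecreasing order of $|S_c(\ell_i)|$. The first $i$ terms of the sum give $|S_c(\ell_i)|\ge4i$. Choose $c_i\in K\setminus\{c\}$ with $|S_{c_i}(\ell_i)|\ge|S_c(\ell_i)|$. By Lemma~\ref{lem:background}(iii), $|S_{c_i}(\ell_i)\cap Z|\ge i$. We can therefore greedily pick distinct vertices $a_i\in S_{c_i}(\ell_i)\cap Z$. Give color $c_i$ to $a_i$, and give the rest of $Z$ any colors from $K\setminus\{c\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The number of clauses.} Let $t:=\lceil h\sqrt k\rceil$. There are $(k-1)|E|$ triples $(a,b,c)$ with $b\in B$, $a\in N(b)$ and $c\in K$. For each of them, let $\mathcal L(a,b,c)$ be the set of $(b,c)$-alive, $c$-shared literals $\ell$ with $a\in S_c(\ell)$ and $|S_c(\ell)|\ge t$. We count the triples in two cases.

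\begin{itemize}
\item (\textbf{$|\mathcal L(a,b,c)|>t/4$}) Suppose that $\ell$ belongs to some $\mathcal L(a,b,c)$. Being $c$-shared, it satisfies $\sum_{c'\in K}|S_{c'}(\ell)|\le2kh$ by Lemma~\ref{lem:background}(ii). So among all triples whose set contains $\ell$, there are at most $2kh$ choices for $(a,c)$, and by Lemma~\ref{lem:few} fewer than $h$ choices of $b$ for each. There are at most $|F|$ heavy literals, so the number of triples in this case is at most
\[
\frac{2kh^2|F|}{t/4}\le8h\sqrt k\,|F|\le h^2\sqrt k\,|F|.
\]

\item (\textbf{$|\mathcal L(a,b,c)|\le t/4$}) By Lemma~\ref{lem:force}, some $(b,c)$-model makes all of $\mathcal L(a,b,c)$ true. Take a false path from $x_{a,c}$ to $\overline{x_{b,c}}$ in this model, and let $\ell$ be its first literal with $|S_c(\ell)|\ge t$. It exists because $b$ has degree at least $t$, and it is not $x_{a,c}$. Being false, $\ell$ is $(b,c)$-alive and lies outside $\mathcal L(a,b,c)$. It must therefore be $c$-private. Charge the triple to the reason $C$ of $\ell$.

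The clause $C$ determines its head $\ell$, and hence also $c$. Lemma~\ref{lem:few} leaves fewer than $h$ choices for $b$. Moreover, $a\in S_c(\ell')$ for every premise $\ell'$ in $C$, and one of these sets has fewer than $t$ elements. The number of triples in this case is thus at most $th|F|\le2h^2\sqrt k\,|F|$.
\end{itemize}
Hence $(k-1)|E|\le3h^2\sqrt k\,|F|$, and the first bound follows from $k-1\ge2k/3$.

\emph{The number of literal occurrences.} Fix $(b,c)$, and call a literal \emph{dedicated} if it is $c$-heavy, $c$-private and $(b,c)$-alive. The literal $\overline{x_{b,c}}$ is dedicated. Indeed, it is $c$-heavy and false in every $(b,c)$-model, so it is alive, and by Lemma~\ref{lem:force} it is not $c$-shared. Let $\mathcal C_{b,c}$ be the set of clauses with a dedicated head, and let $\mathcal P$ be the set of premises in these clauses. We claim that every $a\in N(b)$ satisfies
\begin{equation}\label{eq:kraft}
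\sum_{\ell\in\mathcal P:\ a\in S_c(\ell)}\frac1{|S_c(\ell)|}\ \ge\ \frac1h.
\end{equation}

Suppose not. Then all the literals in this sum are $c$-heavy, and by Lemma~\ref{lem:force} some $(b,c)$-model makes the $c$-shared ones true. A false path from $x_{a,c}$ to $\overline{x_{b,c}}$ in this model starts at a literal that is not dedicated and ends at one that is. Let $\ell$ be its last literal that is not dedicated. Then $\ell\in\mathcal P$ and $a\in S_c(\ell)$, so $\ell$ appears in the sum and is $c$-heavy. Being false, it is alive and not $c$-shared. Thus $\ell$ is dedicated, a contradiction.

When we sum \eqref{eq:kraft} over $a\in N(b)$, each literal of $\mathcal P$ contributes at most $1$. The clauses of $\mathcal C_{b,c}$ therefore have total width at least $|\mathcal P|\ge|N(b)|/h$. A clause lies in $\mathcal C_{b,c}$ for at most one $c$ and, by Lemma~\ref{lem:few}, for fewer than $h$ vertices $b$. Summing over $(b,c)$ gives $h\|F\|\ge(k-1)|E|/h$.
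\end{proof}

\subsection{Hard Graphs}

\begin{theorem}[Formal version of Theorem~\ref{thm:lower-informal}]\label{thm:hard}
For every sufficiently large $n$ there is an $n$-vertex graph $G_n$ such that, for all $3\le k\le n$, every forward-checking encoding $F$ of the $k$-colorings of $G_n$ has
\[
|F|=\Omega\big(\sqrt k\,n^2/\lg^2n\big)\qquad\text{and}\qquad\|F\|=\Omega\big(k\,n^2/\lg^2n\big).
\]
If $F$ has width at most $w$, then $|F|=\Omega((\sqrt k+k/w)\,n^2/\lg^2n)$. The implied constants are absolute.
\end{theorem}

\begin{proof}
Take sides of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and include each edge between them independently with probability $1/2$. Let $h:=\lceil64\ln n\rceil\ge32\ln(nk)$. By Hoeffding's inequality, the graph fails to be $h$-sparse with probability at most $n^{2h}e^{-h^2/8}=o(1)$. With probability $1-o(1)$, all its degrees are at least $n/5\ge h\sqrt n$. Apply Theorem~\ref{thm:lower}, and use $\|F\|\le w|F|$ for the last claim.
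\end{proof}

There are explicit sparse examples as well. In a bipartite graph without $4$-cycles, $h+h$ vertices span at most $h^{3/2}+h$ edges, so the graph is $h$-sparse for $h=\lceil32\ln(nk)\rceil$. If its minimum degree is at least $h\sqrt k$, then Theorems~\ref{thm:upper} and~\ref{thm:lower} show that its smallest forward-checking encoding of width $w\ge3$ has $(\sqrt k+k/w)|E|$ clauses, up to a factor of $\O(\gamma(k)\lg^2(nk))$. This covers the incidence graphs of projective planes whose order is large enough in terms of $k$.

\section{Discussion and Future Work}

Among forward-checking encodings, the coloring encoding of \citet{sub25} is optimal in the worst case, up to one logarithmic factor, if we count literal occurrences or restrict to constant width. If we count clauses, it can be improved by a factor of $k^{1/2-o(1)}$, and by no more than $\O(\sqrt k\lg n)$.

The improvement depends on a constraint that is often dropped as redundant, namely that a vertex has at most one color. Requiring only that each color class be independent amounts to encoding the independent sets of $k$ disjoint copies of the graph. For $G_n$, these copies contain no $K_{h,h}$, so Proposition~\ref{prop:is} shows that forward checking then needs $\Omega(kn^2/\lg^2n)$ clauses in any width.

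As for related work, the correspondence between unit propagation and monotone circuits was developed by \citet{bknw09}. It preserves size only up to a polynomial, whereas our results turn on the difference between $|F|$ and $\|F\|$. Using a random coloring to dispose of literals with many implicants, as in Lemma~\ref{lem:background}(ii), follows the approximation method of \citet{raz85}. On the constructive side, clause \eqref{eq:decode} is the standard decoding rule of a superimposed code \citep{ks64} or a Bloom filter \citep{bloom70}. Hashing has also been combined with wide clauses by \citet{kpscard,kps26}, in encodings that do not aim to preserve propagation.

Three questions remain. First, we do not know whether the factor $\gamma(k)$ can be made polylogarithmic. As it stands, our construction beats the direct encoding only for very large $k$, and we make no claim about solving times. Second, a factor of $\lg n$ separates the bounds even for independent sets. It would be interesting to know whether wide clauses allow forward checking with $o(n^2/\lg n)$ clauses. Third, our lower bounds use that propagation removes values. They do not apply to encodings that are only required to detect a conflict after both ends of an edge have been colored.

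\end{document}
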